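# Optimal Recovery of Separating Hyperplanes from Data with Measurement Error of Unknown Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training inputs may be recorded with an error much larger than the margin between the classes. We ask how many such records are needed to classify error-free inputs. The data are bounded and linearly separable with margin $\gamma$, but otherwise arbitrary. The error is additive, independent of the data and spherically symmetric. Only its tail class and a bound $\sigma$ on its scale are known.

We prove that misclassification probability $\varepsilon$ is attainable from $N=\exp(O((\sigma\log^2(1/\varepsilon)/\gamma)^{p}))$ records, up to a factor polynomial in the dimension, in $1/\varepsilon$ and in the ratio of the data radius to $\sigma$. Here $p=1/2$ for bounded errors, $p=2/3$ for sub-Gaussian errors, and $p=1$ without any moment assumption. When the data radius is allowed to reach $\sigma\log N$, each exponent is optimal, even in dimension one with a known error law. The results follow from matching bounds on how far the conditional value-at-risk (CVaR) of a learned decision exceeds the optimal worst-case cost. The estimator for unknown laws is not computationally efficient. For Gaussian errors with known covariance, one pass of a stochastic gradient method attains the optimal rate.

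**Key words.** Robust Optimization, Conditional Value-at-Risk, Errors in Variables, Maximum Margin Classification, Deconvolution, Minimax Rate.

## 1 Introduction

Robust optimization minimizes the largest cost over a set of scenarios, and the hard margin classifier is a basic example. If the scenarios are measured with error, the largest observed cost may reflect the error more than the scenarios. Takeda and Kanamori [17] proposed CVaR as a remedy. They related the CVaR and worst-case problems, proved convergence of the sampled CVaR problem, and supported its use under measurement error by experiments. Their convergence theorem concerns the distribution from which the samples are drawn. It leaves open what can be guaranteed for the error-free scenarios.

We measure a decision by its CVaR under the error-free distribution, and compare this with the optimal error-free worst-case cost. In classification, a gap smaller than the margin forces the misclassification probability below $1-\beta$, where $\beta$ is the CVaR level. Put $\ell=\log(1/(1-\beta))$. For costs bounded by $R\ge\sigma\log N$, and under the sample size conditions of Theorem 5.1, the optimal gap from $N$ observations has the following order.

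| Error of scale $\sigma$ | Optimal gap | Corresponding $\log N$ for margin $\gamma$ |
|---|---|---|
| bounded | $\sigma\ell^2/(\log N)^{2}$ | $(\sigma\ell^2/\gamma)^{1/2}$ |
| sub-Gaussian | $\sigma\ell^2/(\log N)^{3/2}$ | $(\sigma\ell^2/\gamma)^{2/3}$ |
| no moment assumption | $\sigma\ell^2/\log N$ | $\sigma\ell^2/\gamma$ |

We also determine the order for smaller $R$. The results have three features.

(i). A spherically symmetric error law need not be known, and no repeated measurements or clean samples are used. The reason lies in the normalization $\|w\|=1$ of the CVaR classifier in [9, 17]. It makes that model nonconvex on overlapping data, but it also makes every hyperplane see the same error law. We cancel this law by comparing hyperplanes in pairs.

(ii). For Gaussian errors with known covariance, the upper bound holds for robust linear optimization over general bounded convex sets. It is attained by a modified stochastic subgradient method for CVaR.

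(iii). The worst-case benchmark is essential. Under Gaussian errors, competing with the optimal CVaR itself can cost order $\sigma/(\log N)^{1/2}$, which is larger by a factor $\log N$.

The classical approach to errors in variables corrects the loss so that it becomes unbiased [14, 16]; see [4] for online learning. Correcting the exponential loss at the required slope $\ell/\gamma$ multiplies its second moment by $\exp(\sigma^2\ell^2/\gamma^2)$ under Gaussian errors. That route thus leads to the exponent $2$ instead of $2/3$. Loustau and Marteau [12] study classification with a known error density under regularity assumptions. The closest statistical problem is the estimation of an endpoint [8] or a convex support [2] from noisy data. For Gaussian errors, [2] gives an upper bound of order $\log\log N/\sqrt{\log N}$ and a lower bound of order $1/\log^2N$. Deconvolution with an unknown error having independent components is treated in [7]. Exponential sample bounds for margin classification also arise under non-interactive privacy constraints [5] and erasures [20].

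Several of our tools are borrowed. The gain from Chebyshev polynomials near an endpoint is the one by which the Lanczos method improves on the power method [10]. The lower bounds use moment matching, as in [3, 5, 11, 18]. Selection by pairwise comparisons is familiar from density estimation [6].

Section 2 fixes the model. Section 3 states the general theorems, and Section 4 proves them. Section 5 derives the results for classification and regression, and Section 6 notes what remains open.

## 2 Preliminaries

Logarithms are natural, and $c,C$ denote positive universal constants. We have not tried to optimize any constant.

### 2.1 Uncertain Problem with Measurement Error

Let $Z$ be a convex set of decisions, and let $u$ be a random scenario with values in $\mathcal U$. Both $\mathcal U$ and the law of $u$ are unknown. The cost $f(z,u)$ is convex in $z$, and $|f|\le R$ on $Z\times\mathcal U$. The worst-case cost is
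$$\psi(z):=\sup_{u\in\mathcal U}f(z,u).$$
We consider three classes of laws for a real error $\zeta$, indexed by $\theta\in\{0,\frac12,1\}$:

- $\mathcal E_0(\sigma)$: $E\zeta=0$ and $|\zeta|\le\sigma$;
- $\mathcal E_{1/2}(\sigma)$: $Ee^{t\zeta}\le e^{\sigma^2t^2/2}$ for all real $t$;
- $\mathcal E_1(\sigma)$: $\Pr\{|\zeta|>\sigma\}\le 1/8$.

Every law belongs to $\mathcal E_1(\sigma)$ for some $\sigma$. Estimators may depend on $\theta,\sigma,R$ and the level $\beta$.

In expressions such as $Y+\zeta$, the summands are independent. We write $\operatorname{dist}$ for the supremum distance between distribution functions. It does not increase when both laws are convolved with a common law.

### 2.2 Conditional Value-at-Risk

For a bounded random variable $Y$, the formula of Rockafellar and Uryasev [15] and its standard dual are
$$\mathrm{CVaR}_\beta(Y)=\min_\alpha\Big\{\alpha+\frac{E[Y-\alpha]^+}{1-\beta}\Big\}
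=\max\Big\{E[YD(Y)]:0\le D\le\frac1{1-\beta},\ ED(Y)=1\Big\}.\tag{1}$$
The function $\phi_\beta(z):=\mathrm{CVaR}_\beta(f(z,u))$ is convex. It always refers to the error-free scenario.

If $Y_1,Y_2$ are independent, the product of their optimal densities $D$ is bounded by $(1-\beta)^{-2}$. Conditioning this product on $Y_1+Y_2$ gives
$$\mathrm{CVaR}_\beta(Y_1)+\mathrm{CVaR}_\beta(Y_2)\le \mathrm{CVaR}_{1-(1-\beta)^2}(Y_1+Y_2).\tag{2}$$

### 2.3 The Rate

Let $N$ be the sample size and $\beta\in[3/4,1)$. Define
$$L=\log N,\quad \ell=\log\frac1{1-\beta},\quad \rho=\sigma L^\theta,\quad r=\min\{R,\rho\},\quad H=\log\frac{e\rho}{r},$$
and
$$\Delta:=r\Big(\frac{\ell H}{L}\Big)^2.\tag{3}$$
If $R\ge\rho$, then $\Delta=\sigma\ell^2/L^{2-\theta}$. For fixed $R,\sigma$ and $\theta>0$, it has order $R(\ell\log\log N/\log N)^2$.

Our standing conditions are
$$\ell H\le c_0L,\qquad R\le\sigma N^{c_0},\qquad\text{where } c_0=10^{-4}.\tag{4}$$
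Since $\ell>1$ and $H\ge1$, they imply $L>10^4$.

## 3 Robust Optimization from Noisy Observations

### 3.1 Unknown Error Law

Let $Z_0\subset Z$ be finite. For each $z\in Z_0$ we observe $N$ independent copies of $f(z,u)+\zeta$, with empirical law $\widehat F_z$. The law of $\zeta$ belongs to $\mathcal E_\theta(\sigma)$ and is *the same for all $z$*. Observations for different decisions may be dependent.

An *explanation* of an ordered pair $(z,z')$ is a triple of laws $(Y,Y',\zeta)$ such that $Y,Y'\in[-R,R]$, $\zeta\in\mathcal E_\theta(\sigma)$, and
$$\operatorname{dist}(Y+\zeta,\widehat F_z)\le N^{-1/5},\qquad \operatorname{dist}(Y'+\zeta,\widehat F_{z'})\le N^{-1/5}.$$
Let $B(z,z')$ be the supremum of $\mathrm{CVaR}_\beta(Y)-\operatorname{ess\,sup}Y'$ over all explanations. Choose a probability vector $\pi$ on $Z_0$ that solves the matrix game
$$\min_\pi\max_{z'\in Z_0}\sum_{z\in Z_0}\pi(z)B(z,z'),\tag{5}$$
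and return $\hat z=\sum_z\pi(z)z$. If some pair has no explanation, return a fixed point of $Z_0$. The suprema are universally measurable, and so is $\hat z$ if ties in (5) are broken by least Euclidean norm.

**Theorem 3.1.** *Assume (4) and $\log|Z_0|\le N^{3/5}$. With probability at least $1-1/N$,*
$$\phi_\beta(\hat z)\le\min_{z\in Z_0}\psi(z)+C\Delta .$$

### 3.2 Gaussian Error with Known Covariance

In the next theorem, the law of the error in the cost may vary with the decision.

**Theorem 3.2.** *Let $f(z,u)=\langle z,u\rangle$ on $\mathbb R^n$, where $n\le\sqrt N$. Suppose that $Z$ is compact and convex, and that $\|z\|\le2$, $\|u\|\le R$ and $|f|\le R$ on $Z\times\mathcal U$. We observe $N$ independent copies of $u+\xi$, where $\xi\sim N(0,\Sigma)$ and $\Sigma\preceq\sigma^2I$ is known. Assume (4) with $\theta=1/2$. Then a one-pass algorithm returns $\hat z\in Z$ such that, with probability at least $1-N^{-1/20}$,*
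$$\phi_\beta(\hat z)\le\min_{z\in Z}\psi(z)+C\Delta .$$
*It uses $N$ projections onto $Z$ and $O(N(n^2+\log N))$ arithmetic operations and evaluations of elementary functions.*

### 3.3 Limits of Recovery

The following pair of laws will show in Section 5 that $\Delta$ cannot be improved in either theorem.

**Theorem 3.3.** *Assume $\ell H\le c_0L$, and put $d=r/100$. There exist a symmetric $\zeta\in\mathcal E_\theta(\sigma)$, a number $g_0\in[\Delta/40000,\,d]$, and random variables $Y\in[-d,g_0]$ and $Y'\in[-d,0]$ such that*
$$\Pr\{Y=g_0\}>2(1-\beta),\qquad \mathrm{TV}(Y+\zeta,\,Y'+\zeta)\le N^{-2}.$$
*For $\theta=1/2$ one can take $\zeta\sim N(0,\sigma^2)$.*

The benchmark $\min\psi$ cannot be replaced by $\min\phi_\beta$.

**Proposition 3.4.** *Let $\beta=3/4$, $Z=[0,1]$ and $f(z,u)=zu$. Assume $\ell H\le c_0L$ and take $\zeta$ from Theorem 3.3. For every estimator based on $N$ copies of $u+\zeta$, there is a law of $u$ on $[-R,R]$ under which*
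$$\phi_\beta(\hat z)\ge\min_{z\in Z}\phi_\beta(z)+c\,rH/L$$
*with probability at least $1/3$.*

## 4 Convergence Rates and Their Optimality

### 4.1 A Test Function for the Upper Tail

In Sections 4.1–4.3 we assume (4) and set
$$\Lambda=N^{1/100},\quad h=\frac r\rho,\quad \tau=\frac1{64\rho},\quad k=\Big\lfloor\frac{L}{100\log(18/h)}\Big\rfloor,\quad K=e^{2\ell},\quad g=64r\Big(\frac{4\ell}{k}\Big)^2.$$
Since $\log(18/h)\le2.9H$, we have $L\ge k\ge L/(300H)\ge33\ell$. Hence $g\ge r/L^2$, and $\tau g=h(4\ell/k)^2$ lies in $[h/L^2,1]$. Each of $R/r$, $1/h$ and $\sqrt K$ is at most $N^{c_0}$, and $4L^2N^{3c_0}\le\Lambda$. Therefore
$$(18/h)^k\le\Lambda,\qquad \frac{\sigma N^{-c_0}}{L^2}\le g\le C\Delta,\qquad 4RK\le g\Lambda,\qquad \frac K\Lambda\le\tau g\le1.\tag{6}$$

The substitution $v=e^{\tau y}$ maps the negative half-line to a bounded interval, and turns an additive error into a multiplicative one. Let $T_k$ be the Chebyshev polynomial of degree $k$, and define
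$$s=1+\frac{v-1}{h},\qquad G(y)=\frac{1+T_k(2s-1)}2,\qquad Q(y)=\frac{v\,(G(y)-1)}{v-1}.$$

**Lemma 4.1.** *Both $G$ and $Q$ are polynomials of degree $k$ in $v$, with absolute coefficient sums at most $\Lambda$. We have $0\le G\le1$ on $[-4R,0]$. For all $y\ge-4R$,*
$$K[y-g]^+\le g\,G(y),\qquad Q(y)\ge0,\qquad \tau y\,Q(y)\ge G(y)-1.$$

*Proof:* The absolute coefficient sum of $2s-1$ is at most $4/h$. The recursion $T_{j+1}(t)=2tT_j(t)-T_{j-1}(t)$ bounds those of $G$ and $G-1$ by $(9/h)^k$. The polynomial $G-1$ vanishes at $v=1$, and the coefficients of $Q$ are, up to sign, partial sums of its coefficients. Their absolute sum is at most $k(9/h)^k\le\Lambda$.

Let $-4R\le y\le0$. If $h=1$, then $s=v$. Otherwise $h=R/\rho$ and $1-v\le4R\tau\le h$. In both cases $s\in[0,1]$, so $0\le G\le1$.

For $y\ge0$, write $s=\cosh^2a$ with $a\ge0$. Then $G(y)=\cosh^2(ka)$, and $\sinh^2a\ge\tau y/h=y/(64r)$. At $y=g$ this gives $\sinh a\ge4\ell/k$, and hence $a\ge2\ell/k$ because $4\ell/k\le1$. Thus $G(g)\ge e^{4\ell}/4\ge2K$. The function $G$ is convex on $[0,\infty)$ and $G(0)=1$. So $G(y)\ge Ky/g$ for $y\ge g$, which proves the first inequality.

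Finally, $G-1\le0$ on $[-4R,0]$ and $G-1\ge0$ on $[0,\infty)$, so $Q\ge0$. In the identity
$$\tau yQ(y)=\frac{v\log v}{v-1}\,(G(y)-1),$$
the fraction lies in $(0,1)$ for $v<1$ and exceeds $1$ for $v>1$. This proves the last inequality. ∎

Call an error $\zeta$ *light* if $E\zeta=0$ and $Ee^{2k\tau|\zeta|}\le e^k$. A centered error bounded by $2\rho$ is light. So is a sub-Gaussian error with variance proxy at most $256\rho^2/L$, since then
$$Ee^{2k\tau|\zeta|}\le2e^{k^2/(8L)}\le e^k.$$
The next lemma undoes a light error with a bounded function.

**Lemma 4.2.** *Let $\zeta$ be light, and let $p(y)=\sum_{j=0}^kc_je^{j\tau y}$ with $\sum_j|c_j|\le\Lambda$. Define*
$$\tilde p(t)=\sum_{j=0}^k\frac{c_je^{j\tau t}}{Ee^{j\tau\zeta}},\qquad \omega(t)=\min\{\tilde p(t)+\Lambda^{-2}e^{2k\tau t},\ \Lambda^{14}\},\qquad \bar\omega(y)=E\,\omega(y+\zeta).$$
*Then:*

(a) *$|\omega|\le\Lambda^{14}$, $|\omega'|\le\tau\Lambda^{17}$ almost everywhere, and $\int|\omega'|\le\Lambda^{17}$;*

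(b) *$\bar\omega(y)\le p(y)+1/\Lambda$ for $y\le0$;*

(c) *$\bar\omega(y)\ge\min\{p(y),\Lambda\}-1/\Lambda$ for all $y$.*

*Proof:* We have $E\tilde p(y+\zeta)=p(y)$, and both $e^k$ and $4k$ are at most $\Lambda$. Put $q=e^{k\tau t}$. Jensen's inequality gives $Ee^{j\tau\zeta}\ge1$, so $|\tilde p(t)|\le\Lambda\max\{1,q\}$. The first entry of the minimum is therefore at least $\Lambda^{-2}q^2-\Lambda\max\{1,q\}$. It follows that
$$\omega\ge-\Lambda^4\ \text{ always},\qquad \omega\ge\Lambda^5\ \text{ if }q\ge\Lambda^4,\qquad \omega=\Lambda^{14}\ \text{ if }q\ge\Lambda^9.$$
On the half-line $q\le\Lambda^9$, termwise estimates bound the variation of $\omega$ by $\Lambda^{10}+\Lambda^{16}$, and its derivative by $2k\tau$ times this number. This proves (a).

Part (b) follows from $\Lambda^{-2}Ee^{2k\tau(y+\zeta)}\le\Lambda^{-2}e^k$ for $y\le0$.

For (c), suppose first that $e^{k\tau y}\ge\Lambda^5$. Markov's inequality gives $\Pr\{\tau|\zeta|>1\}\le e^{-k}\le1/2$. Outside this event, $e^{k\tau(y+\zeta)}\ge\Lambda^4$. Hence $\bar\omega(y)\ge\Lambda^5/2-\Lambda^4\ge\Lambda$.

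If instead $e^{k\tau y}\le\Lambda^5$, then $E\tilde p(y+\zeta)^2\le\Lambda^{12}e^k\le\Lambda^{13}$. Taking expectations in the pointwise bound $\omega\ge\tilde p-\tilde p^2/\Lambda^{14}$ gives $\bar\omega(y)\ge p(y)-1/\Lambda$. ∎

### 4.2 Proof of Theorem 3.1

We first show that a law which looks nonpositive after the addition of errors has small CVaR.

**Proposition 4.3.** *Let $Y,Y'\in[-4R,4R]$ with $Y'\le0$. Let $\zeta=\zeta_1+\zeta_2$, where $\zeta_1,\zeta_2\in\mathcal E_\theta(\sigma)$. If $\operatorname{dist}(Y+\zeta,Y'+\zeta)\le4N^{-1/5}$, then*
$$\mathrm{CVaR}_{1-1/K}(Y)\le4g.$$

*Proof:* We claim that some light error $\zeta^\circ$ satisfies
$$\operatorname{dist}(Y+\zeta^\circ,Y'+\zeta^\circ)\le\Lambda^{-17}.\tag{7}$$
For $\theta\in\{0,1/2\}$, take $\zeta^\circ=\zeta$.

For $\theta=1$, let $F$ be the difference of the distribution functions of $Y$ and $Y'$, and put $\Omega=1/(8\sigma)$. Let $V$ be the de la Vallée Poussin kernel whose Fourier transform takes values in $[0,1]$, equals $1$ on $[-\Omega/2,\Omega/2]$, and vanishes outside $[-\Omega,\Omega]$. It has $\|V\|_1\le3$.

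Bernstein's inequality [1, Chapter 11] states that $\|J'\|_q\le\Omega\|J\|_q$ for $1\le q\le\infty$ whenever $J\in L^q$ has spectrum in $[-\Omega,\Omega]$. Apply it to $J=F*V$. Since $\Pr\{|\zeta|>2\sigma\}\le1/4$,
$$\sup_t|J(t)-EJ(t-\zeta)|\le\big(2\sigma\Omega+\tfrac12\big)\|J\|_\infty=\tfrac34\|J\|_\infty.$$
The hypothesis gives $\sup_t|EJ(t-\zeta)|\le12N^{-1/5}$. Hence $\|J\|_\infty\le48N^{-1/5}$.

Take $\zeta^\circ\sim N(0,256\sigma^2L)$, which is light because $\rho=\sigma L$. The Fourier transform of $F$ at frequency $\nu$ has modulus at most $2/|\nu|$. Fourier inversion gives
$$\sup_t|E(F-J)(t-\zeta^\circ)|\le\frac1{2\pi}\int_{|\nu|>\Omega/2}\frac2{|\nu|}e^{-128\sigma^2L\nu^2}\,d\nu\le N^{-1/2}.$$
Since $48N^{-1/5}+N^{-1/2}\le\Lambda^{-17}$, the claim follows.

Now apply Lemma 4.2 to $\zeta^\circ$ and $p=G$. Integration by parts, (7) and part (a) give $E\bar\omega(Y)\le E\bar\omega(Y')+1$. Parts (b) and (c), together with $G(Y')\le1$, yield
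$$E\min\{G(Y),\Lambda\}\le2+2/\Lambda\le3.$$
By Lemma 4.1 and (6), $K[y-g]^+\le g\min\{G(y),\Lambda\}$ on $[-4R,4R]$. Taking $\alpha=g$ in (1) completes the proof. ∎

*Proof of Theorem 3.1:* The Dvoretzky–Kiefer–Wolfowitz inequality [13] says that an empirical law is at distance more than $t$ from the true law with probability at most $2e^{-2Nt^2}$. Thus all $\widehat F_z$ are within $N^{-1/5}$ of their true laws with probability at least $1-2e^{-N^{3/5}}\ge1-1/N$. On this event the true laws explain every pair, and
$$\phi_\beta(z)-\psi(z')\le B(z,z').\tag{8}$$

The main step is the inequality
$$B(z,z')+B(z',z)\le4g.\tag{9}$$
Let $(Y_1,Y_1',\zeta_1)$ explain $(z,z')$, and let $(Y_2,Y_2',\zeta_2)$ explain $(z',z)$. Take all six variables independent. The laws of $\zeta_1$ and $\zeta_2$ may be quite different. Nevertheless, both
$$(Y_1+\zeta_1)+(Y_2+\zeta_2)\qquad\text{and}\qquad(Y_1'+\zeta_1)+(Y_2'+\zeta_2)$$
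are within $2N^{-1/5}$ of $\widehat F_z*\widehat F_{z'}$, and both contain the same error $\zeta_1+\zeta_2$.

Put $a=\operatorname{ess\,sup}Y_1'+\operatorname{ess\,sup}Y_2'$. Proposition 4.3 applies to $Y=Y_1+Y_2-a$ and $Y'=Y_1'+Y_2'-a$. Since $1/K=(1-\beta)^2$, inequality (2) gives
$$\mathrm{CVaR}_\beta(Y_1)+\mathrm{CVaR}_\beta(Y_2)-a\le4g.$$
Taking suprema over the two explanations proves (9).

By (9), every probability vector $q$ satisfies $q^\top Bq\le2g$. The minimax theorem now bounds the value of (5):
$$\min_\pi\max_q\pi^\top Bq=\max_q\min_\pi\pi^\top Bq\le2g.$$
For every $z'\in Z_0$, convexity and (8) give
$$\phi_\beta(\hat z)\le\sum_z\pi(z)\phi_\beta(z)\le\psi(z')+2g.$$
Finally, $g\le C\Delta$. ∎

### 4.3 Proof of Theorem 3.2

The algorithm starts from any $(z_1,a_1)\in Z\times[-1,1]$. At step $i$, let $\omega_i$ be the function of Lemma 4.2 for $p=Q$ and $\zeta\sim N(0,z_i^\top\Sigma z_i)$. This error is light, and its exponential moments are explicit. From the observation $\tilde u_i=u_i+\xi_i$, compute $t_i=\langle z_i,\tilde u_i\rangle-Ra_i$ and
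$$D_i=\Big(\tau g\,\big[\omega_i(t_i)\tilde u_i-\omega_i'(t_i)\Sigma z_i\big],\ \ R\,\big[1-\tau g\,\omega_i(t_i)\big]\Big),$$
using right derivatives at corners. Put $\Gamma=5\sigma N^{0.42}$ and $\eta=5/(\Gamma\sqrt N)$. The next iterate is the projection of $(z_i,a_i)-\eta D_i$ onto $Z\times[-1,1]$. The output is $\hat z=N^{-1}\sum_{i=1}^Nz_i$. The coefficients of $Q$ are computed once in $O(k^2)$ operations, so the stated operation count holds.

Let $z^*$ minimize $\psi$, put $v^*=\psi(z^*)$, and set $e_i=(z_i-z^*,\,a_i-v^*/R)$. Condition on the past and on $u_i$. Write
$$y=\langle z_i,u_i\rangle-Ra_i\in[-2R,2R],\qquad\lambda=\tau g\,\bar\omega_i(y).$$
By Gaussian integration by parts, the conditional mean of $D_i$ is $(\lambda u_i,\,R(1-\lambda))$. Its inner product with $e_i$ equals
$$Ra_i-v^*+\lambda y+\lambda\,(v^*-\langle z^*,u_i\rangle).\tag{10}$$

We have $\lambda\ge-1/\Lambda$ and $0\le v^*-\langle z^*,u_i\rangle\le2R$. The last term of (10) is therefore at least $-2R/\Lambda$. This is where the worst-case benchmark is used.

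For the term $\lambda y$, Lemmas 4.1 and 4.2 give
$$\lambda y+\frac{2R}\Lambda\ \ge\ \begin{cases}g(G(y)-1),&y\le0,\\ \min\{g(G(y)-1),\ \tau g\Lambda y\},&y\ge0.\end{cases}$$
By Lemma 4.1 and (6), both expressions are at least $K[y-g]^+-g$. Since $4R/\Lambda\le g$, the quantity (10) is at least
$$(Ra_i+g)+K\big[\langle z_i,u_i\rangle-(Ra_i+g)\big]^+-v^*-3g.$$
Let $\bar D_i$ be the mean of $D_i$ given the past alone. Average over $u_i$, and use (1) and $K\ge1/(1-\beta)$, to obtain
$$\langle\bar D_i,e_i\rangle\ge\phi_\beta(z_i)-v^*-3g.\tag{11}$$

By Lemma 4.2(a),
$$(E\|D_i\|^2)^{1/2}\le\Lambda^{17}(3R+2\sigma\sqrt n)\le\Gamma.$$
Also $\|e_i\|\le5$. Summing $\|e_{i+1}\|^2\le\|e_i-\eta D_i\|^2$, as in [19], gives
$$\sum_i\langle\bar D_i,e_i\rangle\le\frac{25}{2\eta}+\frac\eta2\sum_i\|D_i\|^2+\Big|\sum_i\langle\bar D_i-D_i,e_i\rangle\Big|.$$
The last sum consists of martingale differences. Hence the right side is a nonnegative variable with mean at most $10\Gamma\sqrt N$. By Markov's inequality and (6), it exceeds $Ng$ with probability at most $50L^2N^{c_0-0.08}\le N^{-1/20}$. Otherwise (11) and convexity give $\phi_\beta(\hat z)\le v^*+4g$. ∎

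### 4.4 Proofs of the Lower Bounds

Put $m=\lceil4L/H\rceil$, so that $m\le5L/H$, and recall that $d=r/100$.

**Lemma 4.4.** *There is a symmetric $\zeta\in\mathcal E_\theta(\sigma)$, equal in law to $N(0,\sigma^2)$ if $\theta=1/2$, with the following property. If $Y,Y'\in[-d,d]$ have the same first $m$ moments, then $\mathrm{TV}(Y+\zeta,Y'+\zeta)\le N^{-2}$.*

*Proof:* We choose a density $\varphi$ whose $m$-th derivative, viewed as a measure, has total variation norm at most $(11m^{1-\theta}/\sigma)^m$.

- For $\theta=0$, take the $m$-fold convolution of the uniform density on $[-\sigma/m,\sigma/m]$. The derivative of each factor has norm $m/\sigma$.
- For $\theta=1/2$, take the $m$-fold convolution of $N(0,\sigma^2/m)$. The derivative of each factor has norm at most $\sqrt m/\sigma$.
- For $\theta=1$, take $\varphi(t)=(1-\cos\Omega t)/(\pi\Omega t^2)$ with $\Omega=11/\sigma$. Its mass outside $[-\sigma,\sigma]$ is at most $4/(11\pi)<1/8$. Bernstein's inequality gives $\|\varphi^{(m)}\|_1\le\Omega^m$.

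Expand $\varphi(t-y)$ in $y$ to order $m-1$. The polynomial parts have equal means under $Y$ and $Y'$. The remainder has $L^1$ norm in $t$ at most $d^m\|\varphi^{(m)}\|/m!$. Therefore
$$\mathrm{TV}(Y+\zeta,Y'+\zeta)\le\Big(\frac{11e\,d}{\sigma m^\theta}\Big)^m.$$
We have $\sigma m^\theta\ge\rho/H$ and $d=\rho e^{1-H}/100$. The base is thus at most $He^{-H}\le e^{-H/2}$, and the bound is at most $e^{-2L}$. ∎

*Proof of Theorem 3.3:* Set $t=(\ell-\log2)/2$ and $g_0=dt^2/m^2$. Since $\ell/4\le t\le m$, we have $\Delta/40000\le g_0\le d$.

Take the nodes $y_j=-\frac d2(1-\cos(j\pi/m))$, for $j=0,\dots,m$. Let $\lambda_j$ be the Lagrange weights for which $p(g_0)=\sum_j\lambda_jp(y_j)$ holds for every polynomial $p$ of degree at most $m$. They sum to $1$, and $\lambda_j$ has sign $(-1)^j$. Since $T_m(1+2y_j/d)=(-1)^j$,
$$\Theta:=\sum_j|\lambda_j|=T_m(1+2t^2/m^2)\le\cosh 2t\le\frac1{2(1-\beta)}.$$
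Define the laws of $Y$ and $Y'$ to be, respectively,
$$\frac2{1+\Theta}\Big(\delta_{g_0}+\sum_j[-\lambda_j]^+\delta_{y_j}\Big)\qquad\text{and}\qquad\frac2{1+\Theta}\sum_j[\lambda_j]^+\delta_{y_j}.$$
They are probability measures with the same first $m$ moments. Since $\Theta>1$, the mass at $g_0$ exceeds $1/\Theta\ge2(1-\beta)$. Lemma 4.4 completes the proof. ∎

*Proof of Proposition 3.4:* There are symmetric laws on $[-d,d]$ with the same first $m$ moments whose first absolute moments differ by at least $cd/m$. This is the dual form of Bernstein's theorem on polynomial approximation of $|y|$; see [3, Lemma 1]. Write the two absolute moments as $a\pm\kappa$, so that $2\kappa\ge cd/m$.

Given $Y$ with either law, let $u$ equal $Y-a$ with probability $1/2$, and $-d-a$ otherwise. Then $\mathrm{CVaR}_{3/4}(u)=E|Y|-a=\pm\kappa$. The excess of $z$ over the optimal CVaR is $z\kappa$ in one case and $(1-z)\kappa$ in the other.

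By Lemma 4.4, the two sample laws have total variation distance at most $1/N$. Under one of them, the excess is at least $\kappa/2$ with probability at least $(1-1/N)/2\ge1/3$. ∎

## 5 Applications to Statistical Learning Problems

### 5.1 Linear Classification

Let $(x,y)\in\mathbb R^n\times\{\pm1\}$ have law $P$ and support $\mathcal U$, with $\|x\|\le R/2$. We observe $N$ independent copies of $(x+\xi,y)$, where $\xi$ is independent of $(x,y)$. On $Z=\{(w,b):\|w\|\le1,\ |b|\le R/2\}$, use the cost $f=-y(\langle w,x\rangle+b)$. The margin of $P$ is
$$\gamma(P):=\max_{\|w\|=1,\,|b|\le R/2}\ \min_{(x,y)\in\mathcal U}y(\langle w,x\rangle+b).$$

**Theorem 5.1.** *Assume (4) and $n+1\le\sqrt N$.*

(a) *There is an estimator $(\hat w,\hat b)\in Z$ with the following property. For every $P$ and every spherically symmetric $\xi$ whose first coordinate has law in $\mathcal E_\theta(\sigma)$,*
$$\phi_\beta(\hat w,\hat b)\le-\gamma(P)+C\Delta\tag{12}$$
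*with probability at least $1-1/N$. If $\gamma(P)>C\Delta$, then (12) implies that the misclassification probability under $P$ is less than $1-\beta$.*

(b) *If $\theta=1/2$ and $\xi\sim N(0,\Sigma)$ with known $\Sigma\preceq\sigma^2I$, the algorithm of Theorem 3.2 attains (12) with probability at least $1-N^{-1/20}$.*

(c) *Let $n=1$. There are a symmetric error law in $\mathcal E_\theta(\sigma)$ and two distributions $P_1,P_2$, each with margin at least $c\Delta$, for which the following holds. Under one of $P_1,P_2$, any given learner returns a classifier with misclassification probability greater than $1-\beta$, with probability at least $1/3$. The learner may know the error law and may return a nonlinear classifier. A linear classifier that fails in this way has $\phi_\beta\ge0\ge-\gamma(P_i)+c\Delta$.*

*For $\theta=1/2$, part (c) holds in every dimension with $\xi\sim N(0,\sigma^2I)$. Part (c) needs only the assumption $\ell H\le c_0L$.*

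*Proof:* (a) Let $Z_0$ be a net of $\{\|w\|=1,\ |b|\le R/2\}$, fine enough that passing to a nearest net point changes every cost by at most $\Delta$. We can take $|Z_0|\le(CR/\Delta)^{n+1}$. Since $R/\Delta\le L^2N^{c_0}$, we have $\log|Z_0|\le\sqrt N\,L\le N^{3/5}$.

The observed cost is the true cost plus $-y\langle w,\xi\rangle$. By spherical symmetry, this error is independent of $(x,y)$ and has the same law for every unit vector $w$. Theorem 3.1 gives (12). If $\Pr\{f\ge0\}\ge1-\beta$, then $\phi_\beta\ge0$ by (1), which proves the last assertion of (a).

(b) Apply Theorem 3.2 with $z=(w,2b/R)$ and $u=-y(x,R/2)$. The error $-y(\xi,0)$ is Gaussian with known covariance and is independent of $u$.

(c) Take $g_0,Y,Y',\zeta$ from Theorem 3.3, and give each label probability $1/2$. Define the input as follows.

| | $y=+1$ | $y=-1$ |
|---|---|---|
| $P_1$ | $g_0-Y$ | $Y'-g_0$ |
| $P_2$ | $g_0-Y'$ | $Y-g_0$ |

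The thresholds $-g_0/2$ and $g_0/2$, respectively, have margin at least $g_0/2$. The point $x=0$ has mass greater than $1-\beta$ under both distributions. Its label is $+1$ under $P_1$ and $-1$ under $P_2$.

Since $\zeta$ is symmetric, the two laws of the observed sample have total variation distance at most $1/N$. Under one of them, the learner mislabels $0$ with probability at least $(1-1/N)/2\ge1/3$. For Gaussian errors in dimension $n$, place the example on the first axis. The other observed coordinates carry no information. ∎

**Corollary 5.2.** *Let $\gamma>0$ and $0<\varepsilon\le1/4$, and put*
$$S=\Big(\frac{\sigma\log^2(1/\varepsilon)}{\gamma}\Big)^{1/(2-\theta)}.$$
*Consider distributions with margin at least $\gamma$, and errors as in Theorem 5.1(a). If*
$$\log N\ge C\big(S+\log(n/\varepsilon)+\log(1+R/\sigma)\big),$$
*then misclassification probability below $\varepsilon$ is attainable with probability at least $1-1/N$, without knowledge of the error law.*

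*Conversely, suppose that $C\log(1/\varepsilon)\le\log N\le S/C$ and $R\ge\sigma(\log N)^\theta$. Then no learner guarantees this accuracy with probability greater than $2/3$, even for $n=1$ and a known error law.*

*Proof:* Take $\beta=1-\varepsilon$. For the first statement, replace $R$ by $\max\{R,\rho\}$. In both statements we then have $H=1$ and $\Delta=\gamma(S/L)^{2-\theta}$. For large $C$, the hypotheses of Theorem 5.1(a) and (c), respectively, hold and give the conclusions. ∎

Spherical symmetry cannot be weakened to symmetry about the origin.

**Example 5.3.** Let $y$, $A$ and $A'$ be independent and uniform on $\{\pm1\}$, $\{\pm(1,1)\}$ and $\{\pm(1,-1)\}$. In the first model, $x=(y,0)+A$ and $\xi=A'$. In the second, $x=(y,0)+A'$ and $\xi=A$.

Both models have margin $1/\sqrt2$, and their observations have the same law. Each of the points $(0,\pm1)$ has mass $1/4$ in both models, with opposite labels. Every classifier therefore has misclassification probability at least $1/4$ in one of them.

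### 5.2 Linear Regression

Let $\|x\|\le R/3$ and $|y|\le R/3$. Suppose that $(x,y)$ is observed with an independent centered Gaussian error whose covariance is known and at most $\sigma^2I$. The errors in the input and the response may be correlated. Restrict the parameters to $\|w\|\le1$ and $|b|\le R/3$.

**Corollary 5.4.** *Assume $n+2\le\sqrt N$, and assume (4) for $\theta=1/2$ at the level $(1+\beta)/2$. With probability at least $1-N^{-1/20}$, the algorithm of Theorem 3.2 yields*
$$\mathrm{CVaR}_\beta\big(|y-\langle\hat w,x\rangle-\hat b|\big)\le\min_{w,b}\max_{(x,y)\in\mathcal U}|y-\langle w,x\rangle-b|+C\Delta.$$

*Proof:* Attach an independent uniform sign $s$ to each observation. Set $z=(w,3b/R,1)$ and $u=s\,(-x,-R/3,y)$. The error in $u$ is Gaussian with known covariance and is independent of $u$.

The largest value of $\langle z,u\rangle$ is the largest absolute residual. Its CVaR at level $(1+\beta)/2$ equals the CVaR of the absolute residual at level $\beta$. Apply Theorem 3.2, noting that the change of level alters $\Delta$ by a bounded factor. ∎

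## 6 Conclusions

We determined, up to constants and under the stated sample size conditions, how closely the CVaR of a classifier learned from noisy inputs can approach the optimal error-free worst-case cost. For each of the three classes of spherically symmetric errors, ignorance of the error law leaves the worst-case order unchanged. Two rival explanations of the data acquire a common error when they are convolved, and the convexity of CVaR turns the resulting pairwise bounds into a single decision.

Two questions remain open. The estimator of Theorem 5.1(a) uses a net whose size is exponential in the dimension, and we do not know whether its rate is attainable in polynomial time. Our constants are also very large, so the results describe orders of growth and do not give practical sample sizes. The sharp constant in the exponent is unknown even for Gaussian errors.
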